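# Maximum families, equations, and stable semialgebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every family of sets defined by a Boolean combination of equations, in the sense of Srour, is contained in a maximum family of finite VC dimension. This covers all uniformly definable families in equational theories, such as those of algebraically closed fields and of modules.

We then show that every stable formula in a real closed field is a Boolean combination of equations. Hence every semialgebraic family of finite Littlestone dimension lies in a maximum family. In an arbitrary o-minimal structure, the same holds for stable definable families of closed sets, of open sets, or of planar sets.

## 1 Introduction

By Sauer's lemma, a family of VC dimension $d$ has at most
$$\Phi_d(n)=\sum_{i\le d}\binom ni$$
traces on a set of size $n$. A family $\mathfrak M$ of subsets of $X$ is *maximum of dimension $d$* if it has exactly $\Phi_d(|A|)$ traces on every finite $A\subseteq X$. We call a family *completable* if it is contained in a maximum family of finite dimension on the same universe.

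Floyd and Warmuth [10] showed that maximum families have compression schemes of size equal to their dimension, and proposed compressing other families by completing them. Chase, Chornomaz, Hanneke, Moran and Yehudayoff [6] showed that completion can force an exponential increase in dimension. They asked whether any bound holds in general.

Johnson and Laskowski [14] constructed extended compression schemes for stable families and for families definable in o-minimal structures. They closed by suggesting that o-minimal families might embed in maximum ones. Johnson [13] later raised the question for stable families, asking even for a bound linear in the ladder dimension. He observed that almost no model theoretic criteria for completability were known beyond dimension one.

The closest positive results that we know are the following.

- Positivity sets of a finite dimensional space of real functions are completable; see [2, 10].
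- The lines of a finite projective plane lie in a maximum family of dimension 2, by Alon, Moran and Yehudayoff [1].
- Rubinstein and Rubinstein [17] embed intersection-closed families in *extremal* families of comparable VC dimension. Being extremal is weaker than being maximum.

Our criterion is a chain condition. It requires no geometric representation, and it allows arbitrary Boolean combinations.

**Definition** A *staircase of length $n$* in a family $\mathfrak E$ consists of points $x_1,\dots,x_n$ and sets $E_1,\dots,E_n\in\mathfrak E$ such that $x_i\in E_j$ for $i<j$ and $x_j\notin E_j$ for every $j$. The *height* of $\mathfrak E$ is the supremum of the lengths of its staircases.

For a structure $\mathcal M$ and a formula $\varphi(\bar x;\bar y)$, possibly with parameters, let $\varphi_{\bar b}$ be the set defined by $\varphi(\bar x;\bar b)$. Put
$$\mathfrak C_\varphi=\{\varphi_{\bar b}:\bar b\in M^{\lg(\bar y)}\}.$$
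The formula $\varphi$ is an *equation* if $\mathfrak C_\varphi$ has finite height [16]. A theory is *equational* if every partitioned formula is equivalent to a Boolean combination of equations.

**Theorem 1.1.** *Let $\mathfrak E_1,\dots,\mathfrak E_k$ be families of subsets of $X$, each of height at most $h$. There is a maximum family on $X$, of dimension bounded in terms of $h$ and $k$ alone, that contains every Boolean combination of sets $E_1\in\mathfrak E_1,\dots,E_k\in\mathfrak E_k$.*

*In particular, every uniformly definable family in a model of an equational theory is completable.*

Equational theories include those of modules, algebraically closed fields, separably closed fields, and differentially closed fields of characteristic zero; see [15, 16]. They are all stable. Some stable theories are not equational, among them that of the nonabelian free groups [18].

Our second theorem shows that, for semialgebraic relations, stability alone suffices.

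**Theorem 1.2.** *Let $\varphi(\bar x;\bar y)$ be a stable formula in an o-minimal structure $\mathcal M$. Suppose that one of the following holds:*

1. *$\mathcal M$ is a real closed field with no additional structure;*
2. *the sets $\varphi_{\bar b}$ are all closed, or are all open;*
3. *$\lg(\bar x)\le2$ or $\lg(\bar y)\le2$.*

*Then $\varphi$ is equivalent to a Boolean combination of equations, and $\mathfrak C_\varphi$ is completable.*

Case (1) confirms the suggestion of [14] for all stable semialgebraic families. In Subsection 4.1 we also allow comparisons $f(\bar x)<g(\bar y)$. We do not settle completability for all stable families or for all o-minimal families, and our bounds are not the linear ones requested in [13].

The construction gives the optimal dimension in a basic case. In any loopless matroid of rank at least $d$, representable or not, the flats of rank at most $d$ lie in a maximum family of dimension $d$. No smaller dimension is possible, since these flats shatter an independent set of size $d$. The completion of projective planes mentioned above is an instance with $d=2$.

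## 2 Monotone predictors and matroids

We identify sets with their characteristic functions. An *example* is a pair $(x,y)\in X\times\{0,1\}$. A *predictor* assigns a guess $p(\sigma,x)\in\{0,1\}$ to each finite sequence $\sigma$ of examples and each $x\in X$. An example in a sequence is a *mistake* if its label differs from the guess based on the examples before it. Let $m(\sigma)$ be the number of mistakes in $\sigma$.

**Definition** A predictor is *conservative* if deleting an example that is not a mistake changes no later guess. It is *monotone* if $m(\sigma')\le m(\sigma)$ whenever $\sigma'$ is a subsequence of $\sigma$.

Both conditions apply to all sequences, however they are labeled. Describing a labeling by the positions of its mistakes is a familiar device [3, 10]. Monotonicity is what makes the resulting family maximum.

**Lemma 2.1.** *Let $p$ be a conservative, monotone predictor, and fix a linear order $\prec$ on $X$. For finite $A\subseteq X$, regard each labeling of $A$ as a sequence in increasing order. Then*
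$$\mathfrak M_d=\{f:X\to\{0,1\}\ :\ m(f|_A)\le d\text{ for all finite }A\subseteq X\}$$
*is maximum of dimension $d$.*

*Proof.* For finite $B\subseteq X$, define $h_B:X\to\{0,1\}$ by
$$h_B(x)=\begin{cases}p(\sigma_x,x)&\text{if }x\notin B,\\ 1-p(\sigma_x,x)&\text{if }x\in B,\end{cases}$$
where $\sigma_x$ lists the examples $(b,h_B(b))$ with $b\in B$ and $b\prec x$. This is a recursion along the finite set $B$.

If $A\supseteq B$ is finite, conservativeness shows that the mistakes of $h_B|_A$ occur exactly at $B$. For an arbitrary finite $A$, monotonicity then gives
$$m(h_B|_A)\le m(h_B|_{A\cup B})=|B|.$$
Thus $h_B\in\mathfrak M_d$ whenever $|B|\le d$.

Now fix a finite $A$. The labelings $h_B|_A$ with $B\subseteq A$ have distinct sets of mistakes, so they are all the $2^{|A|}$ labelings of $A$. Those with $|B|\le d$ are traces of $\mathfrak M_d$, and the others are not. The number of traces is therefore $\Phi_d(|A|)$. $\square$

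The proof also gives $\mathfrak M_d$ an extended $d$-compression, in the sense of [14], with a single reconstruction function: keep the set $B$ of mistakes and reconstruct $h_B$.

By a *matroid* on $X$ we mean an integer valued submodular function $r$ on the finite subsets of $X$ such that $r(\emptyset)=0$ and $r(S)\le r(S\cup\{x\})\le r(S)+1$. For finite $S$ put
$$\langle S\rangle=\{x:r(S\cup\{x\})=r(S)\}.$$
Recall that $S\subseteq\langle T\rangle$ implies $\langle S\rangle\subseteq\langle T\rangle$. A set $F$ is a *flat* if it contains $\langle S\rangle$ for every finite $S\subseteq F$. Its rank $r(F)$ is the supremum of the ranks of its finite subsets. The matroid is *loopless* if $\emptyset$ is a flat.

The predictor in the next proof is a version of the closure algorithm for nested differences of Helmbold, Sloan and Warmuth [11]. In a matroid, its number of mistakes turns out to be a sum of ranks.

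**Proposition 2.2.** *Given a loopless matroid on $X$ and $d\ge0$, there is a maximum family of dimension $d$ containing every set*
$$F_1\setminus\bigl(F_2\setminus(\cdots\setminus F_s)\bigr),$$
*where $F_1\supseteq\cdots\supseteq F_s$ are flats with $\sum_i r(F_i)\le d$.*

*Proof.* The predictor keeps finite sets $S_1,S_2,\dots$, all initially empty. Let $\delta(x)$ be the largest $j\ge0$ such that $x\in\langle S_i\rangle$ for all $1\le i\le j$. This number exists because the matroid is loopless and only finitely many $S_i$ are nonempty at any time. The guess at $x$ is $\delta(x)\bmod 2$.

On receiving $(x,y)$, the predictor takes the least integer $\lambda\ge\delta(x)$ with $\lambda\equiv y\pmod 2$. It then adds $x$ to each of $S_1,\dots,S_\lambda$.

If the guess was correct, then $\lambda=\delta(x)$ and no span changes. Guesses, and the spans after later updates, depend on the $S_i$ only through their spans. Hence the predictor is conservative.

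If the guess was wrong, then $\lambda=\delta(x)+1$. The rank of $S_\lambda$ rises by one and all other ranks are unchanged. So after any sequence $\sigma$,
$$m(\sigma)=\sum_i r(S_i).\tag{1}$$

To prove monotonicity, run the predictor in parallel on $\sigma$ and on a subsequence $\sigma'$, using primes for the second run. We claim that $S_i'\subseteq S_i$ for all $i$ at all times. An example omitted from $\sigma'$ can only enlarge the unprimed sets. For an example $(x,y)$ common to both runs, the inclusions give $\delta'(x)\le\delta(x)$. Hence $\lambda'\le\lambda$, and the inclusions persist. By (1), $m(\sigma')\le m(\sigma)$.

Finally, let $C$ be a set as in the statement, and put $F_i=\emptyset$ for $i>s$. Let $\mu(x)$ be the number of indices $i$ with $x\in F_i$. Then $x\in C$ exactly when $\mu(x)$ is odd. Run the predictor on examples labeled by $C$. As long as $S_i\subseteq F_i$ for all $i$, we have $\delta(x)\le\mu(x)$, since the $F_i$ are flats. The label of $x$ has the parity of $\mu(x)$, so $\lambda\le\mu(x)$. The update therefore preserves the inclusions $S_i\subseteq F_i$.

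By (1), there are at most $\sum_i r(F_i)\le d$ mistakes. Thus $C$ belongs to the family $\mathfrak M_d$ of Lemma 2.1. $\square$

## 3 Equations and uniformly definable families

The closure operator of a family of finite height need not satisfy exchange, so identity (1) is not available for it. We replace it by a matroid in which the given sets remain closed. The next lemma is a form of Dilworth's embedding argument [7], written with Edmonds' formula for the matroid induced by a submodular function [9].

**Lemma 3.1.** *Suppose that $\mathfrak E$ has height at most $h$ and $\emptyset\in\mathfrak E$. There is a loopless matroid on $X$ of rank less than $2^h$ in which every member of $\mathfrak E$ is a flat.*

*Proof.* Let $\mathcal L$ be the lattice of intersections of subfamilies of $\mathfrak E$, including $X$. Its meet is intersection, and we write $\vee$ for its join.

A chain $F_0\subsetneq\cdots\subsetneq F_n$ in $\mathcal L$ gives a staircase of length $n$: choose $x_j\in F_j\setminus F_{j-1}$, and choose $E_j\in\mathfrak E$ containing $F_{j-1}$ but not $x_j$. Thus $n\le h$. Let $\eta(F)$ be the greatest length of a chain from $\emptyset$ to $F$, and set
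$$w(F)=2^h-2^{h-\eta(F)}.$$
This function is integer valued and strictly increasing, and $w(\emptyset)=0$. If $F$ and $G$ are incomparable, then both $\eta(F)$ and $\eta(G)$ exceed $\eta(F\cap G)$, so
$$w(F)+w(G)\ge 2^h+w(F\cap G)\ge w(F\vee G)+w(F\cap G).$$
For comparable $F$ and $G$ the two outer expressions are equal. Hence $w$ is submodular.

For finite $S\subseteq X$, define
$$r(S)=\min_{F\in\mathcal L}\bigl(w(F)+|S\setminus F|\bigr).$$
Clearly $r(\emptyset)=0$, adding a point increases $r$ by zero or one, and $r(S)\le w(X)<2^h$. Counting the contribution of each point gives
$$|(S\cup T)\setminus(F\vee G)|+|(S\cap T)\setminus(F\cap G)|\le|S\setminus F|+|T\setminus G|.$$
Taking $F$ and $G$ to be minimizers for $S$ and $T$, we see that $r$ is submodular. So $r$ is a matroid.

Let $F\in\mathcal L$, let $S\subseteq F$ be finite, and let $x\notin F$. Take a minimizer $G$ for $S\cup\{x\}$. If $x\notin G$, then
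$$r(S)\le w(G)+|S\setminus G|<r(S\cup\{x\}).$$
If $x\in G$, then $F\cap G\subsetneq G$ and $S\setminus(F\cap G)=S\setminus G$, so
$$r(S)\le w(F\cap G)+|S\setminus G|<r(S\cup\{x\}).$$
In both cases $x\notin\langle S\rangle$. Thus every member of $\mathcal L$ is a flat, including $\emptyset$. $\square$

Adjoining $\emptyset$ to a family increases its height by at most one. By Proposition 2.2, a family of height $h$ therefore lies in a maximum family of dimension less than $2^{h+1}$.

To handle Boolean combinations we use the standard fact that positive combinations of equations are equations, in a uniform form. Let $R_k(n)$ be the Ramsey number for $k$-colorings of pairs and homogeneous sets of size $n$.

**Lemma 3.2.** *Suppose that $\mathfrak E_1,\dots,\mathfrak E_k$ have height at most $h$. Let $\mathfrak P$ consist of the sets*
$$\{x:(E_1(x),\dots,E_k(x))\in U\},$$
*where $E_t\in\mathfrak E_t$ and $U\subseteq\{0,1\}^k$ is upward closed. Then $\mathfrak P$ has height less than $R_k(h+2)$.*

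*Proof.* Suppose that $(x_j,P_j)$ is a staircase of length $R_k(h+2)$, with $P_j$ built from $E_{j,1},\dots,E_{j,k}$. For $i<j$ we have $x_i\in P_j$ and $x_j\notin P_j$. Upward closure gives an index $t$ with $x_i\in E_{j,t}$ and $x_j\notin E_{j,t}$. Color $\{i,j\}$ by such a $t$.

Take $j_0<\cdots<j_{h+1}$ homogeneous of color $t$. The pairs $(x_{j_s},E_{j_s,t})$ for $1\le s\le h+1$ form a staircase of length $h+1$ in $\mathfrak E_t$, a contradiction. $\square$

*Proof of Theorem 1.1.* We may assume that the families $\mathfrak E_t$ are nonempty. Then the family $\mathfrak P$ of Lemma 3.2 contains $\emptyset$. Put $R=R_k(h+2)$. By Lemma 3.1, the members of $\mathfrak P$ are flats of a loopless matroid of rank less than $2^R$.

Let $g:\{0,1\}^k\to\{0,1\}$ be any Boolean function, and define
$$\mu(u)=2(u_1+\cdots+u_k)+g(u).$$
The function $\mu$ is increasing in each coordinate and has the same parity as $g$. Given $E_t\in\mathfrak E_t$, the sets
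$$F_i=\{x:\mu(E_1(x),\dots,E_k(x))\ge i\},\qquad 1\le i\le 2k+1,$$
therefore form a descending chain in $\mathfrak P$. Their nested difference is $g(E_1,\dots,E_k)$. By Proposition 2.2, a single maximum family of dimension $(2k+1)2^R$ contains all these sets. $\square$

## 4 O-minimal structures

A formula $\varphi(\bar x;\bar y)$ is *stable* if there is a bound on the length of sequences $(\bar a_i,\bar b_i)$ such that $\varphi(\bar a_i;\bar b_j)$ holds exactly when $i<j$. Such a sequence gives a staircase, so equations are stable. Stability is equivalent to $\mathfrak C_\varphi$ having finite Littlestone dimension [5]. For the following, see Chapter II of [19].

**Fact 4.1.** *Stable formulas are closed under Boolean combinations and under exchanging the roles of $\bar x$ and $\bar y$. If $\varphi$ is stable, then for some $n$ there are no parameters $(\bar b_s:s\in\{0,1\}^{<n})$ and nonempty sets $(B_s:s\in\{0,1\}^{\le n})$ satisfying*
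$$B_{s1}\subseteq B_s\cap\varphi_{\bar b_s},\qquad B_{s0}\subseteq B_s\setminus\varphi_{\bar b_s}$$
*for all $s\in\{0,1\}^{<n}$.*

As in [14], o-minimal structures are densely ordered without endpoints. We use the following results from Chapters 3 and 4 of [8], with the convention $\dim\emptyset=-1$.

**Fact 4.2.** *Let $\mathcal M$ be o-minimal.*

1. *Every definable set is a finite union of cells. A cell of dimension $d$ is definably connected and is definably homeomorphic to an open cell in $M^d$.*
2. *Dimension is definable in families and invariant under definable bijections. The dimension of a finite union is the largest dimension of its terms. A definable subset of $M^d$ has dimension $d$ exactly when it has nonempty interior.*
3. *If $S$ is nonempty and definable, then $\dim(\overline S\setminus S)<\dim S$.*
4. *The finite members of a definable family have bounded size, and elementary extensions of $\mathcal M$ are o-minimal.*

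**Lemma 4.3.** *Let $\varphi$ be stable in an o-minimal structure, and let $Z\subseteq M^{\lg(\bar x)}$ be definable of dimension $d\ge0$. The sets $Z\cap\varphi_{\bar b}$ fall into finitely many classes modulo sets of dimension less than $d$.*

*Proof.* The case $d=0$ is clear. Otherwise it suffices to treat each $d$-dimensional cell of $Z$ separately. Transport $\varphi$ to an open cell in $M^d$ and declare it false outside that cell. This preserves stability, so we may assume $Z=M^d$.

Call an open box $B$ *split* if, for some $\bar b$, both $B\cap\varphi_{\bar b}$ and $B\setminus\varphi_{\bar b}$ have nonempty interior. Every open box contains an unsplit one. Otherwise repeated splitting would give trees of boxes of every depth, contrary to Fact 4.1. The union $G$ of the unsplit boxes is therefore definable, open and dense, so $\dim(M^d\setminus G)<d$.

Decompose $G$ into cells, and fix an open cell $C$ of the decomposition and a parameter $\bar b$. Let $C_0$ be the set of points of $C$ having a neighborhood in which $\varphi_{\bar b}$ has empty interior. Define $C_1$ in the same way using the complement of $\varphi_{\bar b}$. These two sets are definable, open and disjoint. They cover $C$, because $C\subseteq G$. By definable connectedness, one of them equals $C$.

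Thus, up to a set of dimension less than $d$, each $\varphi_{\bar b}$ is a union of open cells from one fixed finite decomposition. $\square$

**Proposition 4.4.** *In an o-minimal structure, a stable formula $\varphi$ for which every $\varphi_{\bar b}$ is closed is an equation.*

*Proof.* The hypotheses and the conclusion are unaffected by elementary extension, so assume that $\mathcal M$ is $\aleph_1$-saturated. Suppose that $\varphi$ is not an equation. Reversing arbitrarily long staircases and applying compactness, we obtain $(\bar a_i,\bar b_i)_{i<\omega}$ with $\bar a_i\in\varphi_{\bar b_j}$ for $j<i$ and $\bar a_i\notin\varphi_{\bar b_i}$. The sets
$$Y_n=\bigcap_{j\le n}\varphi_{\bar b_j}$$
then decrease strictly.

We reach a contradiction by showing that $Z\cap Y_n$ is eventually constant for every definable $Z$. The proof is by induction on $d=\dim Z$, and the empty case is trivial.

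By Lemma 4.3, there is $n_0$ such that every $Z\cap\varphi_{\bar b_j}$ agrees, outside a set of dimension less than $d$, with some $Z\cap\varphi_{\bar b_i}$ where $i\le n_0$. Consequently
$$\dim\bigl((Z\cap Y_{n_0})\setminus\varphi_{\bar b_j}\bigr)<d\qquad\text{for every }j.$$

Decompose $Z\cap Y_{n_0}$ into cells. If a cell $C$ has dimension $d$, then $C\setminus\varphi_{\bar b_j}$ is relatively open in $C$ and has dimension less than $d$. It is therefore empty, and so $C\subseteq Y_n$ for all $n$. On the union of the remaining cells, the sequence stabilizes by induction. $\square$

The closures of the members of a stable family need not form a stable family. In a real closed field we avoid this problem by adding an algebraic set containing the frontier. We use the fact that a semialgebraic set and its Zariski closure have the same dimension (Proposition 2.8.2 of [4]).

**Lemma 4.5.** *Let $\mathcal M$ be a real closed field and $\theta(\bar x;\bar y)$ a formula. There is an equation $\omega(\bar x;\bar y)$ such that, for every $\bar b$, the set $\omega_{\bar b}$ is closed, contains $\theta_{\bar b}$, and has the same dimension as $\theta_{\bar b}$.*

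*Proof.* Let $\omega^e_{\bar b}$ be the common zero set of all polynomials of degree at most $e$ that vanish on $\theta_{\bar b}$. For fixed $e$, these sets form a definable family of closed sets.

This family has finite height. Indeed, along a staircase, the vector space of polynomials of degree at most $e$ vanishing at $x_1,\dots,x_j$ decreases strictly with $j$.

Work in an $\aleph_1$-saturated elementary extension. For each $\bar b$, the sets $\omega^e_{\bar b}$ decrease with $e$ and eventually equal the Zariski closure of $\theta_{\bar b}$. The definable sets
$$\{\bar b:\dim\omega^e_{\bar b}=\dim\theta_{\bar b}\}$$
therefore increase with $e$ and cover the parameter space. By saturation one of them is the whole space. Take $\omega=\omega^e$ for that value of $e$. $\square$

*Proof of Theorem 1.2.* By Theorem 1.1, it suffices in each case to express $\varphi$ as a Boolean combination of equations.

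**Case 1.** $\mathcal M$ is a real closed field.

We use induction on $d=\max_{\bar b}\dim\varphi_{\bar b}$. If $d=-1$, every $\varphi_{\bar b}$ is empty and $\varphi$ is an equation. Otherwise apply Lemma 4.5 to the family of frontiers $\overline{\varphi_{\bar b}}\setminus\varphi_{\bar b}$. This gives an equation $\omega$ with $\dim\omega_{\bar b}<d$ for all $\bar b$. Put
$$\psi=\varphi\vee\omega,\qquad \chi=\omega\wedge\neg\varphi.$$
Both formulas are stable. Each set $\psi_{\bar b}=\overline{\varphi_{\bar b}}\cup\omega_{\bar b}$ is closed, so $\psi$ is an equation by Proposition 4.4. Each $\chi_{\bar b}$ has dimension less than $d$, so $\chi$ is a Boolean combination of equations by induction. Finally, $\varphi$ is equivalent to $\psi\wedge\neg\chi$.

**Case 2.** The sets $\varphi_{\bar b}$ are all closed or all open.

Apply Proposition 4.4 to $\varphi$ or to $\neg\varphi$.

**Case 3.** $\lg(\bar x)\le2$ or $\lg(\bar y)\le2$.

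Reversing staircases shows that an equation remains an equation when $\bar x$ and $\bar y$ exchange roles. So we may assume that $k=\lg(\bar x)\le2$.

By Lemma 4.3, choose $\bar b_1,\dots,\bar b_s$ representing the sets $\varphi_{\bar b}$ modulo sets of dimension less than $k$. Let $\theta_{\bar b}$ be $\varphi_{\bar b_i}$ for the least $i$ representing $\varphi_{\bar b}$. This defines a formula $\theta$ with only finitely many distinct instances, so $\theta$ is an equation.

The symmetric difference $\chi$ of $\varphi$ and $\theta$ is stable, and every $\chi_{\bar b}$ has dimension at most one. The frontiers $\omega_{\bar b}=\overline{\chi_{\bar b}}\setminus\chi_{\bar b}$ are thus finite of bounded size, so $\omega$ is an equation. By Proposition 4.4, $\chi\vee\omega$ is also an equation. Now $\chi$ is equivalent to $(\chi\vee\omega)\wedge\neg\omega$, and $\varphi$ is the symmetric difference of $\chi$ and $\theta$. $\square$

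Case 1 is a characterization, since Boolean combinations of equations are always stable. For earlier work on classifying stable formulas in ordered structures, see Hoffmann, Tran and Ye [12].

### 4.1 Comparisons

Completability survives a limited amount of instability. Call a formula $\theta$ *nested* if $\mathfrak C_\theta$ is linearly ordered by inclusion. A comparison $f(\bar x)<g(\bar y)$ of definable functions is an example.

**Lemma 4.6.** *Let $\mathfrak M$ be maximum of dimension $d$ on a linearly ordered set $X$. There is a maximum family of dimension $2d+1$ containing $(A\cap I)\cup(B\setminus I)$ for all $A,B\in\mathfrak M$ and all initial segments $I$.*

*Proof.* Let $\mathfrak N$ consist of the functions that agree with a member of $\mathfrak M$ on an initial segment $I$ and with a member of $\mathfrak M$ on a disjoint final segment $J$, where $|X\setminus(I\cup J)|\le1$. This family contains the required sets.

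Among any $2d+2$ points, either the first $d+1$ lie in $I$ or the last $d+1$ lie in $J$. Label each half by a pattern that $\mathfrak M$ omits. The resulting pattern is omitted by $\mathfrak N$. By Sauer's lemma, $\mathfrak N$ has at most $\Phi_{2d+1}(n)$ traces on points $x_1<\cdots<x_n$.

For the lower bound, first count the $\Phi_d(n)$ traces of $\mathfrak M$. Next fix $t\le n$. The number of labelings of $x_1,\dots,x_t$ that are not traces of $\mathfrak M$, but whose first $t-1$ labels form a trace, is
$$2\Phi_d(t-1)-\Phi_d(t)=\binom{t-1}{d}.$$
Each such labeling, followed by any trace of $\mathfrak M$ on $x_{t+1},\dots,x_n$, is a trace of $\mathfrak N$. All the traces so obtained are distinct, and their number is
$$\Phi_d(n)+\sum_{t=1}^n\binom{t-1}{d}\Phi_d(n-t)=\Phi_{2d+1}(n).$$
To verify the identity, classify the subsets of $\{1,\dots,n\}$ of size at most $2d+1$ by their $(d+1)$st element, when they have one. $\square$

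**Corollary 4.7.** *In any structure, a Boolean combination of equations and nested formulas defines a completable family. In particular, in a real closed field this holds for every Boolean combination of stable formulas and semialgebraic comparisons $f(\bar x)<g(\bar y)$.*

*Proof.* Let $\theta_1,\dots,\theta_l$ be the nested formulas that occur. Let $\mathfrak C_j$ be the union of the families obtained by replacing $\theta_{j+1},\dots,\theta_l$ with truth values in all possible ways. Theorem 1.1 shows that $\mathfrak C_0$ is completable.

Suppose that $\mathfrak C_j$ is completable. Choose a linear order on $M^{\lg(\bar x)}$ in which all instances of $\theta_{j+1}$ are initial segments. Each member of $\mathfrak C_{j+1}$ agrees with one member of $\mathfrak C_j$ on such a segment and with another on its complement. By Lemma 4.6, $\mathfrak C_{j+1}$ is completable. Thus the original family $\mathfrak C_l$ is completable.

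The last assertion follows from Theorem 1.2(1). $\square$

## 5 Discussion

A stable family has a predictor that makes boundedly many mistakes on its members [5]. The construction above needs more: deleting examples must never increase the number of mistakes, even on sequences that no member of the family labels. Finite height provides a matroid, and exchange in that matroid provides this property.

Our argument does not decide whether every stable family is completable. Theorem 1.1 does not require the families $\mathfrak E_t$ to be definable. A counterexample would therefore have to avoid being a bounded Boolean combination of families of finite height altogether, which is a stronger requirement than being nonequational in its own language.

On the o-minimal side, Lemma 4.5 is the only step in the proof of Theorem 1.2(1) that uses the field. The same proof works in any o-minimal structure where that lemma holds. For unstable families, a natural test case not settled here is the family of intersections of two half-spaces in $\mathbb R^3$.

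Finally, for a family of height $h$ our completion has dimension exponential in $h$, while for flats of a matroid it has the least possible dimension. We do not know whether a bound polynomial in $h$ holds in general.
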